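\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\bk}{\mathbf{k}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bl}{\mathbf{l}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ua}{u^{\mathrm{approx}}}
\newcommand{\hua}{\hat u^{\mathrm{approx}}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{Sharp Frequency Locality: A Light Cone in Fourier Space\\ for Wave Equations in Inhomogeneous Media}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A plane wave of frequency $\bk$ in an inhomogeneous medium passes its energy to other Fourier modes. For media $c^2=1+\epsilon p$, Cai et al.\ described this transfer to first order when $\epsilon$ and $\eta=\epsilon t|\bk|$ are small, with an error that does not decay away from $\bk$. We remove both smallness assumptions and obtain the decay. If $p\in C^s$ with $s>1$, the part of the exact wave at distance at least $r$ from $\bk$ has norm $O(\eta r^{-s})$ outside a cone that opens at speed $\|\nabla c\|_\infty|\bk|$, uniformly in time and frequency. This speed is optimal for every nonconstant medium, and the rate is optimal for the class $C^s$. For analytic media the decay is exponential. When $\eta\le1$, the error of the first-order approximation at distance $r$ is $O(\eta(\eta+\epsilon)r^{-s})$. Finally, a window of radius proportional to $\eta$ still suffices, on average over $\bk$, for discontinuous media of bounded variation in any dimension.
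\end{abstract}

\noindent\textbf{Highlights}
\begin{itemize}\itemsep0pt
\item Frequency locality holds without small time or small contrast.
\item The initial speed of spreading and the decay of the tail are optimal.
\item The first-order error is quadratic and is itself frequency-local.
\item A sharp mean-square estimate covers media with jumps.
\end{itemize}

\section{Introduction}

Wave solvers that work in the frequency domain are efficient when each input mode excites few output modes. This property, called frequency locality, is the basis of the Windowed Fourier Propagator (WFP) of Cai, Qiu, Shu, Wu, Li, Wang and Chen~\cite{cai}. For each driving frequency $\bk$, the WFP keeps only a window of modes around $\bk$. One therefore needs to know how wide the window must be, and how much of the wave it misses.

The main theorem of~\cite{cai} treats a smooth medium $c^2=1+\epsilon p$ with $\epsilon\ll1$ and $\eta=\epsilon t|\bk|\ll1$. It states that each scattered Fourier coefficient equals its first-order approximation up to $o(\eta)$, and its proof gives the error $O(\eta(\eta+\epsilon)^{1/2})$. The approximation decays away from $\bk$, but the error bound is the same for every mode. It thus gives no decay for the exact solution, and it cannot be summed over the modes outside a window. Moreover, the experiments in~\cite{cai} reach $t|\bk|\approx17$, where $\eta$ need not be small, and they include discontinuous media. In this paper we estimate the whole tail of the exact solution in all of these regimes.

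\subsection{Related Works}

Besides~\cite{cai}, four groups of results are relevant.

\textbf{Microlocal analysis.}
For a fixed $C^\infty$ medium and a fixed time, propagation of singularities~\cite{DH} and Egorov's theorem~\cite{zworski} confine the wave, as $|\bk|\to\infty$, to the frequencies reached by rays. Smooth propagators are also sparse in curvelet frames~\cite{CD}. Parametrices for rougher media are built by truncating the coefficients in frequency~\cite{smith}; see~\cite{RS} for recent work. Our estimates use only a crude bound on the rays. In exchange they hold for every $t$ and $\bk$, cover windows much narrower than $|\bk|$, and have the optimal dependence on the regularity of the medium.

\textbf{Maximal velocity bounds.}
Light cones for quantum dynamics are known with polynomial tails~\cite{APSS,zhang} and with exponential tails~\cite{CJWW,SW}. The latter rest on complex deformation, as in the work of Combes and Thomas~\cite{CT}, and we use exponential weights in the same spirit. A difficulty here is that the coupling between modes is unbounded, and a complex translation of the medium makes the wave equation ill-posed. For Schr\"odinger operators on tori, normal forms control Sobolev norms and momenta over long times~\cite{BLM}, \cite[Appendix~D]{csirik}. Those results exploit non-resonance and are complementary to ours.

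\textbf{Propagation of analyticity.}
The idea that an analytic Cauchy problem becomes symmetric hyperbolic in the complex domain, by the Cauchy--Riemann equations, is due to Garabedian~\cite{garabedian}. Lower bounds for the radius of analyticity are given in~\cite{CDN}. The passage from analytic to finitely smooth data by a telescoping sum is the smoothing method of Moser and Zehnder~\cite{zehnder}. We borrow both ideas.

\textbf{Discontinuous media.}
Demanet and Peyr\'e~\cite{DP} proved spatial sparsity of waves in one-dimensional media of bounded variation. Trace-class comparison of two media is classical in scattering theory~\cite{yafaev}, and from that theory we take the factorization of a perturbation into two Hilbert--Schmidt operators. We know of no earlier frequency locality estimate for media with jumps.

\subsection{The Method and Contributions}

Translating the wave amounts to translating the medium. Decay away from $\bk$ is therefore a question of how regularly the wave depends on the medium. The argument has four steps.
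\begin{enumerate}\itemsep0pt
\item \textbf{Complex energy estimate:} For analytic media we estimate the energy in a shrinking complex tube, with a weight centred at $\bk$.
\item \textbf{Telescoping:} We approximate the medium by trigonometric polynomials with almost the same gradient bound, and sum the differences of the corresponding waves.
\item \textbf{Long times:} We compare the spectral projections of the medium with Fourier projections.
\item \textbf{Rough media:} We prove a stability estimate that involves only the $L^1$ distance between two media.
\end{enumerate}
There are three contributions.
\begin{enumerate}\itemsep0pt
\item \textbf{Locality without smallness.} Theorem~\ref{thm:main} bounds the tail of the exact solution for all times and frequencies. In the regime of~\cite{cai}, it lowers the error at distance $r$ from $\eta(\eta+\epsilon)^{1/2}$ to $\eta(\eta+\epsilon)(1+r)^{-s}$.
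\item \textbf{Locality without continuity.} Theorem~\ref{thm:rough} applies to every bounded measurable medium.
\item \textbf{Matching lower bounds.} Theorem~\ref{thm:sharp} shows that the speed and the rates cannot be improved.
\end{enumerate}

\noindent\textit{\textbf{Paper organization.}} Section~\ref{sec:wave} collects basic identities. Section~\ref{sec:analysis} states and proves the main theorem, and Section~\ref{sec:rough} treats discontinuous media. Section~\ref{sec:window} gives the window sizes and the lower bounds. Section~\ref{sec:conclusion} discusses what remains open.

\section{The wave equation}\label{sec:wave}

Let $\Omega=(\mathbb R/2\pi\mathbb Z)^d$ with $d\ge1$. Put $\phi_\bn=(2\pi)^{-d/2}e^{i\bn\cdot\bx}$ and $\hat f_\bn=\langle f,\phi_\bn\rangle$, and let $\|\cdot\|$ be the $L^2$ norm or the corresponding operator norm. We write $P_\lambda$ for the projection onto the modes $|\bn|\le\lambda$, and $Q_\lambda=1-P_\lambda$. Degrees of trigonometric polynomials are measured in the Euclidean norm.

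A \emph{speed} is a measurable function $b$ with $0<\inf b\le\sup b<\infty$. Let $L_b=-\nabla\cdot(b^2\nabla)$ be the self-adjoint operator with form domain $H^1(\Omega)$. Its negative powers are taken to be zero on constants. The wave with driving frequency $\bk$ and zero initial velocity is
\[
u_b(t)=\cos(t\sqrt{L_b})\,\phi_\bk .
\]
Since $\|L_b^{1/2}f\|=\|b\nabla f\|$, the spectral theorem and duality give
\begin{equation}\label{eq:energy}
\|b\nabla u_b(t)\|\le\|b\|_\infty|\bk|,\qquad
\|L_b^{-1/2}\nabla\cdot F\|\le\|1/b\|_\infty\|F\|.
\end{equation}

\subsection{Dependence on the medium}

The operator $A_b(v,w)=(\nabla\cdot(bw),\,b\nabla v)$ is skew-adjoint on $L^2(\Omega;\mathbb C^{1+d})$, with domain $\{v\in H^1,\ \nabla\cdot(bw)\in L^2\}$. The wave equation reads
\begin{equation}\label{eq:system}
(\partial_tu_b,\,b\nabla u_b)(t)=e^{tA_b}(0,\,b\nabla\phi_\bk).
\end{equation}
Let $\beta$ be a second speed, and put
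\[
g=\frac\beta b-\frac b\beta,\qquad v=u_\beta-u_b,\qquad
w=\frac1\beta\int_0^t\big(\beta^2\nabla u_\beta-b^2\nabla u_b\big)\dd\tau .
\]
Then $\partial_tv=\nabla\cdot(\beta w)$ and $\partial_tw=\beta\nabla v+g\,b\nabla u_b$, with zero initial data. Hence
\begin{equation}\label{eq:duhamel}
(v,w)(t)=\int_0^te^{(t-\tau)A_\beta}\big(0,\,g\,b\nabla u_b(\tau)\big)\dd\tau ,
\end{equation}
and in particular
\begin{equation}\label{eq:stability}
\|u_\beta(t)-u_b(t)\|\le t|\bk|\,\|b\|_\infty\,\|\beta/b-b/\beta\|_\infty .
\end{equation}

\subsection{Tails, translations and rays}

For $r\ge0$, the \emph{tail} of a scalar or vector function $f$ is
\[
\cT_r(f)=\Big(\sum_{|\bn-\bk|\ge r}|\hat f_\bn|^2\Big)^{1/2}.
\]
Let $r>0$. The average of $|e^{i\bl\cdot\bh}-1|^2$ over $|\bh|\le1/r$ is a continuous function of $|\bl|/r$. It is positive on $[1,\infty)$ and tends to $2$, so it is bounded below there. Also $e^{-i\bk\cdot\bh}u_b(\cdot+\bh,t)=u_{b(\cdot+\bh)}(t)$. Parseval's identity therefore gives
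\begin{equation}\label{eq:translation}
\cT_r(u_b(t))^2\le C_d\,r^d\int_{|\bh|\le1/r}\|u_{b(\cdot+\bh)}(t)-u_b(t)\|^2\dd\bh .
\end{equation}

Along a ray of a smooth medium $c$, the frequency satisfies $|\dot{\boldsymbol\xi}|=|\nabla c||\boldsymbol\xi|$, and $c|\boldsymbol\xi|$ is constant. If $\boldsymbol\xi(0)=\bk$, then
\[
|\boldsymbol\xi(t)-\bk|\le|\bk|\min\big\{e^{t\|\nabla c\|_\infty}-1,\ 1+\max c/\min c\big\}.
\]
This explains the radius~\eqref{eq:cone} below. The proofs do not use rays.

\section{Energy transfer among frequency components}\label{sec:analysis}

\subsection{Problem Setup and Preliminaries}

Fix any $\epsilon_0\in(0,1)$. We study $u=u_c$, the solution of
\begin{equation}\label{eq:wave}
\partial_t^2u-\nabla\cdot(c^2\nabla u)=0,\qquad u(0)=\phi_\bk,\qquad\partial_tu(0)=0,
\end{equation}
where $c^2=1+\epsilon p$, the function $p$ is real with $\|p\|_\infty\le1$, and $0<\epsilon\le\epsilon_0$. We do not ask that $p$ have zero mean, so every speed has this form, for some $\epsilon_0$, after a rescaling of time. Put
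\[
m=1-\epsilon,\qquad M=1+\epsilon,\qquad\Lambda=1+\sqrt{M/m},\qquad\eta=\epsilon t|\bk|,\qquad L=L_c .
\]
For $s=j+\sigma$ with an integer $j\ge0$ and $0<\sigma\le1$, we write $C^s$ for the H\"older space $C^{j,\sigma}(\Omega)$. By Jackson's theorem, for $p\in C^s$ and $h\ge0$ there is a trigonometric polynomial $p^h$ of degree at most $h$ with
\begin{equation}\label{eq:jackson}
\|p-p^h\|_\infty\le C_{d,s}\|p\|_{C^s}(1+h)^{-s}.
\end{equation}
When $s>1$, the \emph{frequency light cone} has radius
\begin{equation}\label{eq:cone}
R(t)=|\bk|\min\{e^{Gt}-1,\ \Lambda\},\qquad G=\|\nabla c\|_\infty .
\end{equation}
By convexity, $R(t)\le\frac{\Lambda}{\log(1+\Lambda)}Gt|\bk|$. Thus $R(t)\le C\eta$, with $C$ depending on $\epsilon_0$ and $\|\nabla p\|_\infty$.

As in~\cite{cai}, let $u^{(0)}=\cos(|\bk|t)\phi_\bk$, and let $\ua$ solve $(\partial_t^2-\Delta)\ua=\epsilon\nabla\cdot(p\nabla u^{(0)})$ with zero data. Write $p=\sum_\bl p_\bl e^{i\bl\cdot\bx}$. Then $\hua_{\mathbf 0}=0$, and for $\bn\ne\mathbf 0$,
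\begin{equation}\label{eq:approx}
\hua_\bn(t)=-\epsilon\,\frac{\bn\cdot\bk}{|\bn|}\,p_{\bn-\bk}\int_0^t\sin(|\bn|(t-\tau))\cos(|\bk|\tau)\dd\tau,
\qquad|\hua_\bn(t)|\le\eta|p_{\bn-\bk}| .
\end{equation}

\subsection{Main Result}

\begin{theorem}[Sharp Frequency Locality]\label{thm:main}
Let $s,\delta>0$ and $p\in C^s$. There is a constant $C$, depending only on $d,s,\delta,\epsilon_0$ and an upper bound for $\|p\|_{C^s}$, such that the following hold for all $\epsilon\in(0,\epsilon_0]$, $\bk\ne\mathbf 0$ and $t\ge0$.
\begin{enumerate}
\item[(i)] For all $r>(1+\delta)R(t)$ if $s>1$, and for all $r>0$ if $s\le1$,
\[
\cT_r(u(t))\le C\,\eta\,r^{-s}.
\]
\item[(ii)] For all $r\ge(1+\delta)\Lambda|\bk|$,
\[
\cT_r(u(t))\le C\,\epsilon|\bk|\,r^{-1-s}.
\]
\item[(iii)] If $\eta\le1$, then for all $r\ge0$,
\[
\cT_r\big(u(t)-u^{(0)}(t)-\ua(t)\big)\le C\,\eta(\eta+\epsilon)(1+r)^{-s}.
\]
\end{enumerate}
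If $p$ is real analytic, there are $C,\kappa>0$, depending only on $p,\delta,\epsilon_0$, such that for the same $\epsilon,\bk,t$,
\begin{enumerate}
\item[(iv)] $\cT_r(u(t))\le C\,\eta\,e^{-\kappa r}$ for all $r>(1+\delta)R(t)$.
\end{enumerate}
\end{theorem}

Taking $r=|\bn-\bk|$ in (iii) gives, for $\bn\neq\bk$,
\[
|\hat u_\bn(t)-\hua_\bn(t)|\le C\eta(\eta+\epsilon)|\bn-\bk|^{-s},
\]
which contains the error estimate of~\cite[Theorem~1]{cai}. Part (i) says that outside the cone the exact wave obeys the same bound as its first-order approximation, however large $\eta$ is.

\subsection{Proof of Theorem~\ref{thm:main}}

The constants $C$ and $\kappa$ have the dependence stated in the theorem and may change from line to line.

Let $S_\mu=\{\bx+i\by:\bx\in\Omega,\ |\by|\le\mu\}$. For $\nu>0$ define
\[
\|f\|_{[\nu]}^2=\sum_\bn J(\nu|\bn-\bk|)\,|\hat f_\bn|^2,\qquad
J(\rho)=\frac1{|B_1|}\int_{B_1}e^{2\rho y_1}\dd\by ,
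\]
where $B_\nu\subset\mathbb R^d$ is the ball of radius $\nu$ about the origin. If this norm is finite, $f$ extends holomorphically to the interior of $S_\nu$, and Parseval's identity gives
\[
\|f\|_{[\nu]}^2=\frac1{|B_\nu|}\int_{B_\nu}\int_\Omega|e^{-i\bk\cdot\bz}f(\bz)|^2\dd\bx\dd\by,\qquad\bz=\bx+i\by .
\]
Thus $\|\phi_\bk\|_{[\nu]}=1$, and $\|gf\|_{[\nu]}\le\sup_{S_\nu}|g|\,\|f\|_{[\nu]}$ for holomorphic $g$. For $0<\gamma<1$, restricting the integral in $J$ to $y_1>1-\gamma$ shows that
\begin{equation}\label{eq:tailweight}
\cT_r(f)\le C_{d,\gamma}\,e^{-(1-\gamma)\nu r}\|f\|_{[\nu]} .
\end{equation}
We call a speed \emph{$(\mu,\Gamma)$-admissible} if it extends holomorphically and without zeros to a neighbourhood of $S_\mu$, and its complex gradient has Hermitian norm at most $\Gamma$ on $S_\mu$.

\begin{lemma}[Energy in a Shrinking Tube]\label{lem:tube}
Let $b$ be $(\mu,\Gamma)$-admissible, let $0<\nu_0\le\mu$, and put $\nu(t)=\nu_0e^{-\Gamma t}$. Then for $t\ge0$,
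\[
\|e^{tA_b}U_0\|_{[\nu(t)]}\le\exp\Big(\tfrac{d+3}2\Gamma t+|\bk|\big(\nu_0-\nu(t)\big)\Big)\|U_0\|_{[\nu_0]} .
\]
\end{lemma}

\begin{proof}
First let $U$ solve the finite system $\partial_tU=P_NA_bU$ with $U(0)=P_NU_0$. Put
\[
F=(V,W)=e^{-i\bk\cdot\bz}U(\bz,t),\qquad
\mathcal E(t)=\int_{B_{\nu(t)}}\int_\Omega|F|^2\dd\bx\dd\by .
\]
The Fourier modes are orthogonal on each slice $\by=\text{const}$. Hence $P_N$ drops out of the derivative:
\[
\mathcal E'=\int_{B_\nu}\int_\Omega2\re\big(\overline F\cdot e^{-i\bk\cdot\bz}A_bU\big)-\Gamma\nu\int_{|\by|=\nu}\int_\Omega|F|^2 .
\]
Here
\[
e^{-i\bk\cdot\bz}A_bU=\big(b(\nabla+i\bk)\cdot W+\nabla b\cdot W,\ b(\nabla+i\bk)V\big).
\]
Write $b=b_1+ib_2$ with $b_1,b_2$ real. Since $b$ is real on $\Omega$, we have $|b_2|\le\Gamma|\by|$. The Cauchy--Riemann equations give
\[
b\,\partial_{z_j}F=b_1\partial_{x_j}F+b_2\partial_{y_j}F,\qquad\nabla_\bx b_1=\nabla_\by b_2=\re\nabla b .
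\]
The real vector $\mathbf q=2\re(\overline VW)$ satisfies $|\mathbf q|\le|F|^2$, and
\[
2\re\big(\overline F\cdot e^{-i\bk\cdot\bz}A_bU\big)
=b_1\nabla_\bx\cdot\mathbf q+b_2\nabla_\by\cdot\mathbf q-2b_2\,\bk\cdot\mathbf q+2\re\big(\overline V\,\nabla b\cdot W\big).
\]
Integrate the first two terms by parts. The boundary integrand on $|\by|=\nu$ is at most $\Gamma\nu|F|^2$, so it is absorbed by the negative term in $\mathcal E'$. The interior integrand is $-2\re\nabla b\cdot\mathbf q\le2\Gamma|F|^2$. The last two terms are at most $2\Gamma\nu|\bk||F|^2$ and $\Gamma|F|^2$. Therefore
\[
\mathcal E'\le\big(3\Gamma+2\Gamma\nu(t)|\bk|\big)\mathcal E .
\]
Since $\int_0^t\Gamma\nu=\nu_0-\nu(t)$ and $|B_{\nu(t)}|=e^{-d\Gamma t}|B_{\nu_0}|$, the claimed bound holds for $U(t)$.

As $b$ is smooth and positive on $\Omega$, trigonometric polynomials form a core for $A_b$. On this core the skew-adjoint operators $P_NA_bP_N$ converge to $A_b$. By the Trotter--Kato theorem, $U(t)\to e^{tA_b}U_0$ in $L^2$ as $N\to\infty$. Fatou's lemma finishes the proof.
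\end{proof}

\begin{lemma}[Weighted Stability]\label{lem:weighted}
Let $b$ and $\beta$ be $(\mu,\Gamma)$-admissible, and put $D=\sup_{S_\mu}|b|\cdot\sup_{S_\mu}|\beta/b-b/\beta|$. For $0<\gamma<1$,
\[
\cT_r\big(u_\beta(t)-u_b(t)\big)\le C_{d,\gamma}\,D\,t|\bk|\,
\exp\Big(\tfrac{d+3}2\Gamma t-\mu e^{-\Gamma t}\big[(1-\gamma)r-|\bk|(e^{\Gamma t}-1)\big]\Big).
\]
\end{lemma}

\begin{proof}
Put $\nu(\tau)=\mu e^{-\Gamma\tau}$ and $\Phi(\tau)=\frac{d+3}2\Gamma\tau+|\bk|(\mu-\nu(\tau))$. By~\eqref{eq:system} and Lemma~\ref{lem:tube}, the source in~\eqref{eq:duhamel} satisfies
\[
\|g\,b\nabla u_b(\tau)\|_{[\nu(\tau)]}\le D|\bk|e^{\Phi(\tau)}.
\]
By the same lemma, $e^{(t-\tau)A_\beta}$ has norm at most $e^{\Phi(t)-\Phi(\tau)}$ from $\|\cdot\|_{[\nu(\tau)]}$ to $\|\cdot\|_{[\nu(t)]}$. Hence $\|u_\beta(t)-u_b(t)\|_{[\nu(t)]}\le Dt|\bk|e^{\Phi(t)}$. Now use~\eqref{eq:tailweight} and $\mu-\nu(t)=\nu(t)(e^{\Gamma t}-1)$.
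\end{proof}

To keep the exact speed $G$, we approximate $c$ with a kernel whose $L^1$ norm is close to one. Such kernels are classical~\cite[Section~2.6]{rudin}.

\begin{lemma}[Band-Limited Media]\label{lem:smooth}
Let $s>1$ and $0<\gamma\le\frac12\sqrt{(1-\epsilon_0)/2}$. There are $\kappa_0=\kappa_0(d,\gamma)\in(0,1]$ and real trigonometric polynomials $c_j$, $j\ge0$, with the following properties. The function $c_0$ is constant, and $c_j\to c$ uniformly. On $S_{\kappa_02^{-j}}$,
\[
|\nabla c_j|\le(1+\gamma)G,\qquad\re c_j\ge\tfrac12\sqrt m,\qquad|c_j|\le2\sqrt M .
\]
On $S_{\kappa_02^{-j-1}}$ we have $|c_{j+1}-c_j|\le C\epsilon2^{-js}$, where $C$ may depend on $\gamma$.
\end{lemma}

\begin{proof}
Take real Schwartz functions $\psi_0,\chi$ on $\mathbb R^d$ with compactly supported Fourier transforms, such that $\psi_0\ge0$, $\hat\psi_0(0)=\int\psi_0=1$, and $\hat\chi=1$ near the origin. Put $\chi_\rho=\rho^d\chi(\rho\,\cdot)$ and
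\[
\psi=\psi_0+\chi_\rho-\psi_0*\chi_\rho .
\]
Then $1-\hat\psi=(1-\hat\psi_0)(1-\hat\chi_\rho)$ vanishes near the origin. For small $\rho$,
\[
\|\psi-\psi_0\|_{L^1}\le\rho\,\|\nabla\chi\|_{L^1}\int|\bx|\psi_0\dd\bx\le\gamma/2 .
\]
After an $L^1$-preserving dilation of both $\psi$ and $\psi_0$, we may assume that $\hat\psi$ is supported in the open unit ball. The map $\by\mapsto\psi(\cdot+i\by)$ is continuous into the Schwartz space. So there is $\kappa_0\in(0,1]$ with $\|\psi(\cdot+i\by)-\psi_0\|_{L^1}\le\gamma$ for $|\by|\le\kappa_0$.

Let $c_j=2^{jd}\psi(2^j\cdot)*c$. It has degree less than $2^j$, so $c_0$ is constant. We have
\[
c_j(\bx+i\by)=\int_{\mathbb R^d}\psi(\bh+i2^j\by)\,c(\bx-2^{-j}\bh)\dd\bh ,
\]
and the same formula expresses $\nabla c_j$ through $\nabla c$. Comparing the kernel with the probability density $\psi_0$ gives the three bounds on $S_{\kappa_02^{-j}}$.

All moments of $\psi$ of positive order vanish, and $\|c-1\|_{C^s}\le C\epsilon$. Taylor's formula gives $\|c-c_j\|_\infty\le C\epsilon2^{-js}$. Finally, a trigonometric polynomial $f$ of degree at most $N$ satisfies Bernstein's inequality $|f(\bx+i\by)|\le e^{N|\by|}\|f\|_\infty$. Apply it to $f=c_{j+1}-c_j$.
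\end{proof}

These lemmas will be used while $Gt$ is bounded. Later times are covered by the next one.

\begin{lemma}[Uniform Bound at High Frequencies]\label{lem:high}
Let $\lambda\ge(1+\delta)\sqrt{M/m}\,|\bk|$. For all $t$ we have $\|Q_\lambda u(t)\|\le C\epsilon|\bk|\lambda^{-1-s}$. If $p$ is real analytic, then also $\|Q_\lambda u(t)\|\le Ce^{-\kappa\lambda}$.
\end{lemma}

\begin{proof}
Put $\varrho=(1+\delta)^{1/4}$ and
\[
\lambda_1=\sqrt{m/M}\,\lambda\varrho^{-3},\qquad E=\sqrt m\,\lambda\varrho^{-2},\qquad\lambda_2=\lambda\varrho^{-1}.
\]
Then $\lambda_1\ge\varrho|\bk|$, $M\lambda_1^2/E^2=\varrho^{-2}$ and $E^2/\lambda_2^2=m\varrho^{-2}$. The numbers $E$, $\lambda_1-|\bk|$ and $\lambda-\lambda_2$ are all comparable with $\lambda$.

Let $\Pi$ be the spectral projection of $L$ onto $[0,E^2]$, and let $\Pi'=1-\Pi$. Let $\mathcal B$ and $\mathcal B'$ consist of the functions $g\in H^1$ with $\|L^{1/2}g\|\le1$ in the ranges of $\Pi$ and $\Pi'$, respectively. Such functions satisfy $\|\nabla g\|\le m^{-1/2}$. Moreover $E^{-2}L\mathcal B\subset\mathcal B$ and $E^2L^{-1}\mathcal B'\subset\mathcal B'$. With $N(\rho)=\sup_{g\in\mathcal B}\|Q_\rho\nabla g\|$, the bound~\eqref{eq:energy} gives
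\begin{equation}\label{eq:split}
\|Q_\lambda u(t)\|\le\|\Pi'u(t)\|+\|Q_\lambda\Pi u(t)\|\le\|\Pi'\phi_\bk\|+\sqrt M\,|\bk|\,\lambda^{-1}N(\lambda).
\end{equation}
We shall use that $\|Q_{\rho+h}\,p\,P_\rho\|\le Ch^{-s}$ for $h>0$, by~\eqref{eq:jackson}.

\emph{Step 1: the first term.} Put $h_j=(\lambda_1-|\bk|)/(2(j+1)^2)$, $\rho_0=|\bk|$ and $\rho_{j+1}=\rho_j+h_j$. Then $\rho_j\le\lambda_1$ for all $j$. Define $f_0=\phi_\bk$ and $f_{j+1}=P_{\rho_{j+1}}Lf_j$. These functions have zero mean, and
\[
\|\nabla f_j\|\le(M\lambda_1^2)^j|\bk|,\qquad
Lf_j=f_{j+1}-\epsilon\nabla\cdot\big(Q_{\rho_{j+1}}\,p\,P_{\rho_j}\nabla f_j\big).
\]
Apply $\Pi'L^{-j-1}$ to the identity and use~\eqref{eq:energy}:
\[
\|\Pi'L^{-j}f_j\|\le\|\Pi'L^{-j-1}f_{j+1}\|+C\epsilon|\bk|E^{-1}\varrho^{-2j}h_j^{-s}.
\]
Since $\|\Pi'L^{-j}f_j\|\le\varrho^{-2j}|\bk|\to0$, summing over $j$ gives $\|\Pi'\phi_\bk\|\le C\epsilon|\bk|\lambda^{-1-s}$.

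\emph{Step 2: the second term.} Let $g\in\mathcal B$. The identity $-\Delta g=Lg+\epsilon\nabla\cdot(p\nabla g)$ gives, for $\bn\ne\mathbf 0$,
\begin{equation}\label{eq:modewise}
|\widehat{(\nabla g)}_\bn|\le|\bn|^{-2}|\widehat{(\nabla Lg)}_\bn|+\epsilon|\widehat{(p\nabla g)}_\bn| .
\end{equation}
Let $\rho\ge\lambda_2$ and $0<h<\rho$. Take the $\ell^2$ norm over $|\bn|>\rho$, and split $\nabla g$ at frequency $\rho-h$ in the last term. This yields
\[
N(\rho)\le m\varrho^{-2}N(\rho)+\epsilon N(\rho-h)+C\epsilon h^{-s}.
\]
Now $1-m\varrho^{-2}=\epsilon+m(1-\varrho^{-2})$. Hence $N(\rho)\le\vartheta N(\rho-h)+C\epsilon h^{-s}$, where
\[
\vartheta=\big(1+(1-\epsilon_0)(1-\varrho^{-2})\big)^{-1}<1 .
\]
Iterate from $\rho=\lambda$ with the steps $h=(\lambda-\lambda_2)/(2(j+1)^2)$, $j\ge0$. The radii stay above $\lambda_2$, and $N\le m^{-1/2}$. Therefore
\[
N(\lambda)\le C\epsilon\lambda^{-s}\sum_j\vartheta^j(j+1)^{2s}\le C\epsilon\lambda^{-s}.
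\]
With~\eqref{eq:split}, this proves the first claim.

\emph{Step 3: analytic media.} Let $\varphi$ be a bounded real $1$-Lipschitz function on $\mathbb Z^d$, and let $Z$ be the Fourier multiplier $e^{\kappa\varphi(\bn)}$. Expanding $p$ in its Fourier series gives
\[
\|ZpZ^{-1}-p\|\le\sum_\bl|p_\bl|(e^{\kappa|\bl|}-1)=:\zeta ,
\]
and $\zeta\to0$ as $\kappa\to0$.

Take $\varphi(\bn)=\min\{(|\bn|-\lambda_2)_+,\lambda-\lambda_2\}$. The number $H=\sup_{\mathcal B}\|Z\nabla g\|$ is finite. Using~\eqref{eq:modewise} for $|\bn|>\lambda_2$, we get
\[
H\le m^{-1/2}+(m\varrho^{-2}+\epsilon+\zeta)H .
\]
For small $\kappa$ this gives $H\le C$, and so $N(\lambda)\le Ce^{-\kappa(\lambda-\lambda_2)}$.

Next take $\varphi(\bn)=(\lambda_1-|\bn|)_+$ and $H'=\sup_{\mathcal B'}\|Z\nabla g\|<\infty$. Each $g\in\mathcal B'$ equals $-E^{-2}\nabla\cdot(c^2\nabla g')$ with $g'\in\mathcal B'$. Using this for $|\bn|\le\lambda_1$, we get
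\[
H'\le m^{-1/2}+\varrho^{-2}(1+\zeta)H' ,
\]
so $H'\le C$ for small $\kappa$. The function $\Pi'\phi_\bk/(\sqrt M|\bk|)$ lies in $\mathcal B'$, and the $\bk$-th coefficient of $\Pi'\phi_\bk$ is $\|\Pi'\phi_\bk\|^2$. Hence $\|\Pi'\phi_\bk\|^2\le Ce^{-\kappa(\lambda_1-|\bk|)}$. The second claim follows from~\eqref{eq:split}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $p$ is constant, then $\cT_r(u)=0$ for $r>0$. So in (i), (ii) and (iv) we may assume that it is not.

\emph{Part (ii).} Put $\lambda=r-(1+\delta)|\bk|$. Then $\lambda\ge(1+\delta)\sqrt{M/m}\,|\bk|$ and $\lambda\ge r/2$. Since $|\bn-\bk|\ge r$ implies $|\bn|>\lambda$, Lemma~\ref{lem:high} gives (ii). For analytic $p$ it gives $\cT_r(u)\le Ce^{-\kappa r}$ in the same range.

\emph{Part (i) for $s\le1$.} We have $\|c(\cdot+\bh)-c\|_\infty\le C\epsilon|\bh|^s$. Insert~\eqref{eq:stability} into~\eqref{eq:translation}.

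\emph{Parts (i) and (iv) for long times.} Let $s>1$ and $T_0=\log(1+\Lambda)$, and suppose that $Gt>T_0$. Then $R(t)=\Lambda|\bk|$. Since $G\le C\epsilon$, we also have $\epsilon t\ge1/C$, so $|\bk|\le C\eta$. Both claims follow from the bounds just proved in the range of (ii).

\emph{Parts (i) and (iv) for short times.} Suppose that $Gt\le T_0$, so that $R(t)=|\bk|(e^{Gt}-1)$. Note that $T_0$ is bounded in terms of $\epsilon_0$. Choose $\gamma=\gamma(\delta,\epsilon_0)$ as in Lemma~\ref{lem:smooth}, and so small that
\[
1-\gamma-\frac{(1+\gamma)e^{\gamma T_0}}{1+\delta}\ge\gamma .
\]
Put $\Gamma=(1+\gamma)G$. Comparing derivatives in $t$ shows that $e^{\Gamma t}-1\le(1+\gamma)e^{\gamma T_0}(e^{Gt}-1)$. For $r>(1+\delta)R(t)$, the square bracket in Lemma~\ref{lem:weighted} is therefore at least $\gamma r$. As $\Gamma t\le2T_0$, any two $(\mu,\Gamma)$-admissible speeds satisfy
\begin{equation}\label{eq:short}
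\cT_r\big(u_\beta(t)-u_b(t)\big)\le CD\,t|\bk|\,e^{-\kappa\mu r}.
\end{equation}

Apply this with $b=c_j$, $\beta=c_{j+1}$ and $\mu=\kappa_02^{-j-1}$. By Lemma~\ref{lem:smooth}, $D\le C\epsilon2^{-js}$. We have $\cT_r(u_{c_0})=0$ because $c_0$ is constant, and $u_{c_j}(t)\to u(t)$ by~\eqref{eq:stability}. Hence
\[
\cT_r(u(t))\le C\eta\sum_{j\ge0}2^{-js}e^{-\kappa r2^{-j}}
\le C\eta\,r^{-s}\sum_{j\in\mathbb Z}(r2^{-j})^se^{-\kappa r2^{-j}}\le C\eta\,r^{-s}.
\]
This proves (i).

If $p$ is analytic, choose $\mu>0$ so that $p$ is holomorphic near $S_\mu$ and $\epsilon_0|p|\le(1+\epsilon_0)/2$ there. On $S_\mu$ the function $c=\sqrt{1+\epsilon p}$ then satisfies
\[
|c-1/c|\le C\epsilon,\qquad|\nabla c(\bx+i\by)-\nabla c(\bx)|\le C\epsilon|\by| .
\]
Since $G\ge\epsilon\|\nabla p\|_\infty/3$, we can decrease $\mu$, independently of $\epsilon$, so that $c$ is $(\mu,\Gamma)$-admissible. Now~\eqref{eq:short} with $b=1$ and $\beta=c$ proves (iv).

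\emph{Part (iii).} Let $v=u-u^{(0)}$. The following bounds hold at every time in $[0,t]$. By~\eqref{eq:stability}, $\|v\|\le C\eta$. Combine this with (i) for $\delta=1$, noting that $R(t)\le C\eta\le C$ when $s>1$. We obtain
\[
\cT_r(v)\le C\eta(1+r)^{-s}\qquad\text{for all }r\ge0 .
\]
The modes with $|\bn-\bk|<2\Lambda|\bk|$ have $|\bn|\le C|\bk|$, so they contribute at most $C|\bk|\eta(1+r)^{-s}$ to $\cT_r(\nabla v)$. By (ii), a shell $\rho\le|\bn-\bk|<2\rho$ with $\rho\ge2\Lambda|\bk|$ contributes at most $C\epsilon|\bk|\rho^{-s}$. Summing over $\rho=2^j\max\{r,2\Lambda|\bk|\}$ gives
\[
\cT_r(\nabla v)\le C|\bk|(\eta+\epsilon)(1+r)^{-s}.
\]
The same bound holds for $p\nabla v$, by~\eqref{eq:jackson} and the inequality
\[
\cT_r(pf)\le\cT_{r/2}(f)+\|p-p^{r/2}\|_\infty\|f\|.
\]
Finally, $w=v-\ua$ solves $(\partial_t^2-\Delta)w=\epsilon\nabla\cdot(p\nabla v)$ with zero data. Thus $|\hat w_\bn(t)|\le\epsilon\int_0^t|\widehat{(p\nabla v)}_\bn|\dd\tau$, and Minkowski's inequality gives (iii).
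\end{proof}

\section{Energy transfer in discontinuous media}\label{sec:rough}

If $c$ has a jump, its translates do not converge uniformly, and~\eqref{eq:stability} gives no decay. We recover the decay by averaging over the driving frequency.

\subsection{Main Result}

Let $\omega(h)=\sup_{|\bh|\le h}\|p(\cdot+\bh)-p\|_{L^1}$. This tends to zero with $h$ for every bounded measurable $p$. If $p$ has finite total variation $|p|_{BV}$, then $\omega(h)\le h|p|_{BV}$. Write $\cT_r^\bk(t)$ for the tail around $\bk$ of the solution of~\eqref{eq:wave} with driving frequency $\bk$.

\begin{theorem}[Frequency Locality in Mean Square]\label{thm:rough}
Let $p$ be measurable with $\|p\|_\infty\le1$. There is $C=C(d,\epsilon_0)$ such that for all $\epsilon\in(0,\epsilon_0]$, $t\ge0$, $K\ge1$ and $0<r\le K$,
\[
K^{-d}\sum_{|\bk|\le K}\cT_r^\bk(t)^2\le C\,\epsilon tK\,\omega(1/r).
\]
In particular, the left side is at most $C|p|_{BV}\,\epsilon tK/r$.
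\end{theorem}

The bound for the \emph{squared} tail is linear in $\epsilon tK$. So for media of bounded variation the window grows linearly in $\epsilon tK$, as it does for smooth media.

\subsection{Proof of Theorem~\ref{thm:rough}}

In this section $C$ depends only on $d$ and $\epsilon_0$. Let $b^2$ be the convolution of $c^2$ with a fixed smooth probability density, scaled to be supported in $B_{1/K}$. Then
\begin{equation}\label{eq:mollified}
m\le b^2\le M,\qquad|\partial^\alpha(b^2)|\le C_\alpha K^{|\alpha|},\qquad\|b^2-c^2\|_{L^1}\le\epsilon\,\omega(1/K).
\end{equation}
Let $\beta$ be any measurable speed with $m\le\beta^2\le M$, and put $\cR_\beta=(1+K^{-2}L_\beta)^{-1}$.

We use three standard elliptic estimates. In the first two, $a$ is measurable with $1-\epsilon_0\le a\le2$, and $g$ is an $H^1$ weak solution.
\begin{enumerate}\itemsep0pt
\item[(E1)] If $-\nabla\cdot(a\nabla g)=F$ in $B_2$, then $\|g\|_{L^\infty(B_1)}\le C(\|g\|_{L^2(B_2)}+\|F\|_{L^\infty(B_2)})$ \cite[Theorem~8.17]{GT}.
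\item[(E2)] If $|\nabla a|\le C_d$ and $g-\nabla\cdot(a\nabla g)=F\in L^\infty$ in $B_1$, then $\nabla g$ is continuous and $|\nabla g(0)|\le C(\|g\|_{L^2(B_1)}+\|F\|_{L^\infty(B_1)})$ \cite[Theorem~8.17 and Section~8.11]{GT}.
\item[(E3)] Nash's bound: $\|e^{-\tau L_\beta}\|_{L^2\to L^\infty}\le C(1+\tau^{-d/4})$ for $\tau>0$ \cite[Section~2.4]{davies}.
\end{enumerate}
Since $\cR_\beta^d=\frac1{(d-1)!}\int_0^\infty\sigma^{d-1}e^{-\sigma}e^{-\sigma L_\beta/K^2}\dd\sigma$, (E3) gives
\begin{equation}\label{eq:nash}
\|\cR_\beta^d\|_{L^2\to L^\infty}\le CK^{d/2}.
\end{equation}

\begin{lemma}[Gradient Bound]\label{lem:gradient}
If $f\in H^1$ and $L_\beta f\in L^\infty$, then
\[
\|\nabla\cR_bf\|_\infty\le C\big(K^{d/2}\|\nabla f\|+K^{-1}\|L_\beta f\|_\infty\big).
\]
\end{lemma}

\begin{proof}
Let $B\subset B'$ be the balls of radii $1/K$ and $2/K$ about a point $\bx_0$, and let $f_{B'}$ be the mean of $f$ on $B'$. By Poincar\'e's inequality, $\|f-f_{B'}\|_{L^2(B')}\le CK^{-1}\|\nabla f\|$. After rescaling, (E1) gives
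\[
\|f-f_{B'}\|_{L^\infty(B)}\le C\big(K^{d/2-1}\|\nabla f\|+K^{-2}\|L_\beta f\|_\infty\big).
\]
The function $g=\cR_bf-f_{B'}$ solves $g+K^{-2}L_bg=f-f_{B'}$. By the spectral theorem, $\|\cR_bf-f\|\le CK^{-1}\|\nabla f\|$, and so $\|g\|_{L^2(B)}\le CK^{-1}\|\nabla f\|$. By~\eqref{eq:mollified} and the rescaled form of (E2),
\[
|\nabla g(\bx_0)|\le CK\big(K^{d/2}\|g\|_{L^2(B)}+\|f-f_{B'}\|_{L^\infty(B)}\big).
\]
Substituting the two bounds proves the lemma.
\end{proof}

\begin{lemma}[Stability in $L^1$]\label{lem:L1}
With $q=\beta^2-b^2$ and $X=\cos(t\sqrt{L_\beta})-\cos(t\sqrt{L_b})$,
\[
\sum_{|\bk|\le K}\|X\phi_\bk\|^2\le C\,tK^{d+1}\|q\|_{L^1}.
\]
\end{lemma}

\begin{proof}
Let $\ell=d+2$, and let $\|\cdot\|_\HS$ be the Hilbert--Schmidt norm. By~\eqref{eq:mollified} and Leibniz's rule, $\|(1+K^{-2}L_b)^{2\ell}P_K\|\le C$. The sum in the lemma equals $\|XP_K\|_\HS^2$, so it is enough to bound $\|X\cR_b^{2\ell}\|_\HS^2$. We first show that the operators
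\[
T_1=|q|^{1/2}\nabla\cR_b^\ell,\qquad T_2=|q|^{1/2}\nabla L_\beta^{-1/2}\cR_\beta^\ell
\]
satisfy
\begin{equation}\label{eq:HS}
\|T_1\|_\HS\le CK^{d/2+1}\|q\|_{L^1}^{1/2},\qquad\|T_2\|_\HS\le CK^{d/2}\|q\|_{L^1}^{1/2}.
\end{equation}

If $T$ maps $L^2$ into continuous vector fields, Bessel's inequality at each point gives
\[
\big\||q|^{1/2}T\big\|_\HS^2\le d\,\|q\|_{L^1}\|T\|_{L^2\to L^\infty}^2 .
\]
Let $\|\psi\|=1$. For $f=\cR_b^{\ell-1}\psi$ we have $\|\nabla f\|\le CK$. Also $L_bf=\cR_b^d(L_b\cR_b)\psi$, so $\|L_bf\|_\infty\le CK^{d/2+2}$ by~\eqref{eq:nash}. Lemma~\ref{lem:gradient}, with $b$ in place of $\beta$, gives the bound for $T_1$.

For $f=L_\beta^{-1/2}\cR_\beta^{\ell-1}\psi$ we have $\|\nabla f\|\le C$. Also $L_\beta f=\cR_\beta^d(L_\beta^{1/2}\cR_\beta)\psi$, so $\|L_\beta f\|_\infty\le CK^{d/2+1}$. Hence $\|\nabla\cR_bf\|_\infty\le CK^{d/2}$. To pass from $\cR_b$ to $\cR_\beta$, note that for any $f\in L^2$ the difference $z=(\cR_\beta-\cR_b)f$ solves $(K^2+L_\beta)z=\nabla\cdot(q\nabla\cR_bf)$. Testing with $z$ and using $|q|\le2$, we get
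\begin{equation}\label{eq:resolvent}
K\|z\|+\|\nabla z\|\le C\big\||q|^{1/2}\nabla\cR_bf\big\| .
\end{equation}
Thus $\|T_2\psi\|=\||q|^{1/2}\nabla\cR_\beta f\|\le C\||q|^{1/2}\nabla\cR_bf\|$. Summing the squares over an orthonormal basis completes the proof of~\eqref{eq:HS}.

Duhamel's formula gives
\begin{equation}\label{eq:X}
X\cR_b^\ell=\int_0^t\sin\big((t-\tau)\sqrt{L_\beta}\big)\,L_\beta^{-1/2}\nabla\cdot\Big(q\nabla\cR_b^\ell\cos(\tau\sqrt{L_b})\Big)\dd\tau .
\end{equation}
By~\eqref{eq:energy}, $\|X\cR_b^\ell\|_\HS^2\le Ct^2\|T_1\|_\HS^2\le C(tK)^2K^d\|q\|_{L^1}$. This proves the lemma when $tK\le1$.

Now let $tK\ge1$. Multiplying~\eqref{eq:X} by $\cR_\beta^\ell$ gives
\[
\cR_\beta^\ell X\cR_b^\ell=-\int_0^t\sin\big((t-\tau)\sqrt{L_\beta}\big)\,T_2^*\operatorname{sgn}(q)\,T_1\cos(\tau\sqrt{L_b})\dd\tau .
\]
This operator has trace norm at most $t\|T_1\|_\HS\|T_2\|_\HS$ and operator norm at most $2$. The product of these two norms bounds the squared Hilbert--Schmidt norm, so
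\[
\|\cR_\beta^\ell X\cR_b^\ell\|_\HS^2\le CtK^{d+1}\|q\|_{L^1}.
\]
Next put
\[
Y=(\cR_\beta^\ell-\cR_b^\ell)\cR_b^\ell=\sum_{j=0}^{\ell-1}\cR_\beta^j(\cR_\beta-\cR_b)\cR_b^{2\ell-1-j}.
\]
By~\eqref{eq:resolvent}, $\|Y\|_\HS^2\le CK^{-2}\|T_1\|_\HS^2\le CK^d\|q\|_{L^1}\le CtK^{d+1}\|q\|_{L^1}$. The identity
\[
X\cR_b^{2\ell}=\cR_\beta^\ell X\cR_b^\ell-\cos(t\sqrt{L_\beta})\,Y+Y\cos(t\sqrt{L_b})
\]
finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rough}]
Let $|\bh|\le1/r$. Since $r\le K$, both $\beta=c$ and $\beta=c(\cdot+\bh)$ satisfy $\|\beta^2-b^2\|_{L^1}\le2\epsilon\,\omega(1/r)$. Lemma~\ref{lem:L1} and the triangle inequality give
\[
\sum_{|\bk|\le K}\|u_{c(\cdot+\bh)}(t)-u_c(t)\|^2\le C\epsilon tK^{d+1}\omega(1/r).
\]
Now sum~\eqref{eq:translation}, applied to the speed $c$, over $|\bk|\le K$.
\end{proof}

\section{The size of the frequency window}\label{sec:window}

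\subsection{Sufficient radii}

Let $\sigma>0$ be a tolerance. By Theorem~\ref{thm:main}, the part of the wave outside the window of radius $r$ about $\bk$ has norm at most $\sigma$ as soon as
\[
r>\begin{cases}
(C\eta/\sigma)^{1/s}, & p\in C^s,\ s\le1,\\[2pt]
\max\{(1+\delta)R(t),\ (C\eta/\sigma)^{1/s}\}, & p\in C^s,\ s>1,\\[2pt]
\max\{(1+\delta)R(t),\ \kappa^{-1}\log(C\eta/\sigma)\}, & p\text{ analytic}.
\end{cases}
\]
The cubical windows of~\cite{cai} contain the Euclidean ones, so the same radii work for them. For an initial displacement $f$, cutting each evolved mode to its window then causes an $L^2$ error of at most $\sigma\sum_\bk|\hat f_\bk|$.

For $p$ of bounded variation, let $f$ be random, with centred uncorrelated coefficients of equal variance on $|\bk|\le K$ and no other modes. By Theorem~\ref{thm:rough}, the mean-square truncation error is at most $\sigma^2\,\mathbb E\|f\|^2$ whenever $C|p|_{BV}\,\epsilon tK/\sigma^2\le r\le K$.

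\subsection{Lower bounds}

\begin{theorem}[Optimality]\label{thm:sharp}
Fix $\epsilon\in(0,\epsilon_0]$.
\begin{enumerate}
\item[(a)] Let $p\in C^s$ with $s>1$, and let $\theta>0$. Along any sequence with $t|\bk|\to\infty$ and $t^2|\bk|\to0$,
\[
\liminf\ \cT_{\theta t|\bk|}(u(t))^2\ge\frac{|\{\bx:|\nabla c(\bx)|>\theta\}|}{2|\Omega|}.
\]
Hence, for every nonconstant $p$, Theorem~\ref{thm:main}(i) fails if $1+\delta$ is replaced by a number less than~$1$.
\item[(b)] Let $N\ge2$ be even and $p=N^{-s}\cos(Nx_1)$, so that $\|p\|_{C^s}$ is bounded independently of $N$. Let $\bk=(-N/2,\bk')$, with $\bk'=\mathbf 0$ or $|\bk'|\ge N$. If $|\sin(|\bk|t)|=1$ and $\eta N^{-s}\le\sqrt m/60$, then
\[
\cT_N(u(t))\ge\tfrac1{10}\,\eta N^{-s}\qquad\text{and}\qquad R(t)\le N/100 .
\]
\item[(c)] Let $p$ be Lipschitz and $t=2\pi/|\bk|$, so that $\eta=2\pi\epsilon$. Then
\[
\lim_{|\bk|\to\infty}\|u(t)-u^{(0)}(t)-\ua(t)\|=\tfrac18\,\eta^2\,|\Omega|^{-1/2}\|p^2\|+O(\eta^3).
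\]
\item[(d)] For each $w\in(0,1]$ there is a smooth $p$ with $\|p\|_\infty\le1$ and $|p|_{BV}\le C_d$ that has the following property. For all large $K$, with $t=K^{-2/3}$ and $r=\epsilon tK/(6w)\le K$,
\[
K^{-d}\sum_{|\bk|\le K}\cT_r^\bk(t)^2\ge C_d^{-1}\,\epsilon tK/r .
\]
\end{enumerate}
\end{theorem}

We need two approximations. The first also shows that the case $r=0$ of Theorem~\ref{thm:main}(iii) requires no regularity.

\begin{lemma}[Unweighted First-Order Error]\label{lem:born}
For measurable $p$ with $\|p\|_\infty\le1$,
\[
\|u(t)-u^{(0)}(t)-\ua(t)\|\le3m^{-1/2}\eta(\eta+\epsilon).
\]
If $p$ has degree at most $2|\bk|$, the right side can be replaced by $3m^{-1/2}\eta^2$.
\end{lemma}

\begin{proof}
The remainder $z$ solves $(\partial_t^2+L)z=\epsilon\nabla\cdot(p\nabla\ua)$ with zero data. By~\eqref{eq:energy},
\[
\|z(t)\|\le m^{-1/2}\epsilon t\sup_{[0,t]}\|\nabla\ua\|.
\]
For $|\bn|\le3|\bk|$, \eqref{eq:approx} gives $|\bn||\hua_\bn|\le3|\bk|\eta|p_{\bn-\bk}|$. For $|\bn|>3|\bk|$, the integral in~\eqref{eq:approx} equals $|\bn|(\cos|\bk|t-\cos|\bn|t)/(|\bn|^2-|\bk|^2)$, so $|\bn||\hua_\bn|\le3|\bk|\epsilon|p_{\bn-\bk}|$. These high modes are absent if $p$ has degree at most $2|\bk|$. Now use $\sum|p_\bl|^2\le1$.
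\end{proof}

\begin{lemma}[Frozen Phase]\label{lem:frozen}
If $c$ is Lipschitz and $G=\|\nabla c\|_\infty$, then
\[
\|u(t)-\cos(t|\bk|c)\phi_\bk\|\le\tfrac32\sqrt M\,G\,t^2|\bk| .
\]
\end{lemma}

\begin{proof}
The function $u(t)$ is the first component of $e^{tA_c}(\phi_\bk,0)$. Put $\tau=t|\bk|$, $\mathbf e=\bk/|\bk|$ and $U=(\cos\tau c,\ i\mathbf e\sin\tau c)\phi_\bk$. Then $U(0)=(\phi_\bk,0)$ and
\[
A_cU-\partial_tU=\big(i\mathbf e\cdot\nabla(c\sin\tau c),\ c\nabla\cos\tau c\big)\phi_\bk .
\]
Since $|\sin\tau c|\le\tau c$, this has norm at most $3\sqrt MG\tau$. Integrate in time.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
(a) Put $\tau=t|\bk|$. By Lemma~\ref{lem:frozen} we may replace $u$ by $\cos(\tau c)\phi_\bk$. Assume that the open set $O=\{|\nabla c|>\theta\}$ is nonempty, and take a nonzero $\chi\in C_c^\infty(O)$ with $0\le\chi\le1$. For $f=\chi e^{\pm i\tau c}$, the measure $\sum_\bl|\hat f_\bl|^2\delta_{\bl/\tau}$ has characteristic function
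\[
\langle f(\cdot+\by/\tau),f\rangle\longrightarrow\int_\Omega\chi^2e^{\pm i\by\cdot\nabla c}\dd\bx .
\]
By L\'evy's continuity theorem, this measure converges weakly to the image of $\chi^2\mathrm d\bx$ under $\pm\nabla c$. The limit gives no mass to the closed ball of radius $\theta$. Thus $g=\chi\cos\tau c$ satisfies $\|P_{\theta\tau}g\|\to0$, and
\[
\|Q_{\theta\tau}\cos\tau c\|\,\|g\|\ge\langle\cos\tau c,g\rangle-o(1).
\]
Since $\nabla c\ne0$ on $O$, the Riemann--Lebesgue lemma gives $\langle\cos\tau c,g\rangle\to\frac12\int\chi$ and $\|g\|^2\to\frac12\int\chi^2$. Letting $\chi$ increase to the indicator of $O$ proves the inequality. Its right side is positive for each $\theta<G$. On the other hand $t\to0$, so $R(t)/\tau\to G$, and $\eta(\theta\tau)^{-s}\to0$. This gives the last assertion.

(b) The medium is $1+\epsilon N^{-s}\cos(Nx_1)$. Put $\eta'=\eta N^{-s}$ and $\bn=(N/2,\bk')$. Then $|\bn|=|\bk|$, $|\bn-\bk|=N\le2|\bk|$ and $|\bn\cdot\bk|\ge\frac35|\bk|^2$. The integral in~\eqref{eq:approx} equals $\frac t2\sin(|\bk|t)$, so $|\hua_\bn|\ge\frac3{20}\eta'$. Lemma~\ref{lem:born}, applied with the contrast $\epsilon N^{-s}$, gives
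\[
|\hat u_\bn|\ge\tfrac3{20}\eta'-3m^{-1/2}\eta'^2\ge\tfrac1{10}\eta' .
\]
Also $Gt|\bk|\le\eta'N/(2\sqrt m)\le N/120$. Hence $Gt\le1/60$ and $R(t)\le N/100$.

(c) Here $u^{(0)}(t)=\phi_\bk$. For fixed $\bl$, \eqref{eq:approx} gives
\[
\hua_{\bk+\bl}(t)\longrightarrow-\epsilon p_\bl\int_0^{2\pi}\sin(2\pi-\tau)\cos\tau\dd\tau=0 .
\]
By dominated convergence, $\|\ua(t)\|\to0$. By Lemma~\ref{lem:frozen}, the limit in (c) equals $|\Omega|^{-1/2}\|\cos(2\pi c)-1\|$. Finally, $\cos(2\pi c)-1=-\eta^2p^2/8+O(\eta^3)$.

(d) Take a smooth periodic $p=p(x_1)$ with values in $[-1,1]$ that rises once and falls once, and has slope $1/w$ on an interval of length $w$. On the corresponding slab, $|\nabla c|>\theta:=\epsilon/(3w)$. For $K/2\le|\bk|\le K$ we have $r\le\theta t|\bk|$. Part (a) holds along every sequence, so for large $K$ all these $\bk$ satisfy $\cT_r^\bk(t)^2\ge w/(8\pi)$. Since $\epsilon tK/r=6w$, the claim follows.
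\end{proof}

\section{Conclusion and Discussion}\label{sec:conclusion}

Frequency locality is not restricted to weak scattering. In a $C^s$ medium with $s>1$, the spectrum of a plane wave starts to spread at the speed $\|\nabla c\|_\infty|\bk|$. Outside the resulting cone, the exact wave satisfies the bound $\eta r^{-s}$ suggested by single scattering, at all times. In a medium of bounded variation, the window still grows linearly in the mean-square sense.

Three questions are not settled here. The radius $R(t)$ is shown to be optimal only as $t\to0$, and at later times averaging along rays may give a smaller window. Theorem~\ref{thm:rough} is an average, and we do not know whether its bound holds for each driving frequency. Lastly, our estimates control the error of truncating to a window. They do not address the error of the network that learns the coefficients inside it.

\end{document}
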